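# The Decision Problem for Local Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a modal logic with local properties, a formula can state that an agent's relation is transitive at the current world, or that one agent knows at least as much as another there. Balbiani, van der Hoek and Kuijer axiomatized seven such properties separately, and asked how combinations can be handled. We determine which of the 128 combinations have a decidable logic. Ninety are decidable for every finite set of agents. The other 38 are undecidable once the number of agents exceeds a fixed bound, and then even the soundness of an introduction axiom is undecidable. Local transitivity together with "knows at least as much as" is decidable, but has no elementary decision procedure when the agents are part of the input.

## 1 Introduction

Much of the appeal of modal logic, whether it is used for knowledge, time or obligation, lies in its decidability. This usually survives the addition of frame conditions. We may require, for example, that some agents' relations are transitive, that some are symmetric and that some are included in others, and satisfiability remains decidable [15].

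A frame condition constrains all worlds at once. So it cannot describe an agent who is positively introspective while another agent doubts that she is. Van Ditmarsch, van der Hoek and Kooi [10, 11] therefore added constants that are true at exactly the worlds where a given property holds. They axiomatized the resulting logics using a non-standard rule.

Balbiani, van der Hoek and Kuijer [1] found simple axioms for seven properties: reflexivity, transitivity, Euclidicity, symmetry, density, functionality, and the superset property, which says that one agent knows at least as much as another. We abbreviate these as ref, tr, Euc, sym, dense, func and sup. It is observed in [1] that local properties interact, and a systematic treatment of their combinations is left open.

We ask when reasoning about such a combination can be automated at all. For a set $P$ of these properties and a finite set $\mathcal A$ of agents, let $\mathrm{Sat}(P,\mathcal A)$ be the satisfiability problem for modal logic with constants for the properties in $P$.

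**Theorem 1.** *There is a number $n_0$ such that the following holds for every set $P$ of the seven properties. If $P$ includes one of*

$$\{\mathrm{sup},\mathrm{tr},\mathrm{Euc}\},\quad \{\mathrm{sup},\mathrm{tr},\mathrm{sym}\},\quad \{\mathrm{sup},\mathrm{tr},\mathrm{dense}\},$$
$$\{\mathrm{sup},\mathrm{sym},\mathrm{Euc}\},\quad \{\mathrm{sup},\mathrm{sym},\mathrm{dense},\mathrm{func}\},$$

*then $\mathrm{Sat}(P,\mathcal A)$ is undecidable whenever $|\mathcal A|\ge n_0$. Otherwise, $\mathrm{Sat}(P,\mathcal A)$ is decidable for every finite $\mathcal A$.*

The first of these sets consists of knowing more, positive introspection and negative introspection. Removing negative introspection restores decidability, but the problem remains very hard.

**Theorem 2.** *For every $k\geq 1$ there is a finite $\mathcal A$ such that $\mathrm{Sat}(\{\mathrm{sup},\mathrm{tr}\},\mathcal A)$ is $k$-ExpSpace-hard.*

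Section 2 gives the definitions, and Section 3 discusses earlier work and the results that we borrow. Section 4 is a case study of the combinations that contain sup and tr. Section 5 deals with the remaining combinations, and draws a consequence for introduction axioms.

## 2 Preliminaries

### 2.1 Modal logic with local properties

A *model* consists of a set of worlds, a relation $R_a$ for each $a\in\mathcal A$, and a valuation of the atoms. We write $R_a(w)$ for the set of $a$-successors of $w$.

**Definition 1.** The constants, and the conditions under which they hold at $w$, are as follows.

| Constant | Condition |
|---|---|
| $\mathrm{ref}_a$ | $w\in R_a(w)$ |
| $\mathrm{tr}_a$ | $R_a(x)\subseteq R_a(w)$ for all $x\in R_a(w)$ |
| $\mathrm{Euc}_a$ | $R_a(w)\subseteq R_a(x)$ for all $x\in R_a(w)$ |
| $\mathrm{sym}_a$ | $w\in R_a(x)$ for all $x\in R_a(w)$ |
| $\mathrm{dense}_a$ | for all $x\in R_a(w)$ there is a $y$ with $wR_ayR_ax$ |
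| $\mathrm{func}_a$ | $R_a(w)$ has at most one element |
| $b\sqsubseteq a$ (the property sup) | $R_b(w)\subseteq R_a(w)$ |

The *$P$-formulas* are built from atoms and the constants for $P$, for all agents, using Boolean connectives and the operators $\square_a$.

In the terminology of [1, 11], all our models are in harmony. The conditions are first-order. So we may use compactness, every satisfiable formula has a countable model, and the unsatisfiable formulas are recursively enumerable.

### 2.2 Marked structures

A *marked structure* is a frame whose nodes are marked with constants, which need not be true there. We can make some of the marks true by closing the relations under the following rules.

- **(tr)** If $x$ is marked $\mathrm{tr}_a$ and $xR_ayR_az$, then $xR_az$.
- **(Euc)** If $w$ is marked $\mathrm{Euc}_a$ and $x,y\in R_a(w)$, then $xR_ay$.
- **(sym)** If $x$ is marked $\mathrm{sym}_a$ and $xR_ay$, then $yR_ax$.
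- **(sup)** If $x$ is marked $b\sqsubseteq a$ and $xR_by$, then $xR_ay$.

A map $f$ between frames is a *bounded morphism* if $f[R_a(x)]=R_a(f(x))$ for all $x$ and $a$. We say that $x$ lies *over* $f(x)$.

**Lemma 1.** *Let $f:N\to M$ be a bounded morphism, and mark each $x$ with the constants true at $f(x)$.*

1. *Closing $N$ under any of the rules leaves $f$ a bounded morphism.*
2. *Every constant true at $x$ is true at $f(x)$.*
3. *If all marks for properties in $P$ are true, then $x$ and $f(x)$ satisfy the same $P$-formulas under the valuation pulled back from $M$.*

*Proof.* The rules hold in $M$, so added edges are mapped to edges. The second item follows by inspection of Definition 1. Under the assumption of the third, $x$ and $f(x)$ therefore agree on the constants for $P$, and the usual induction on formulas applies. ∎

## 3 Decidability using known fragments

The closest positive result for comparing knowledge is that of Baltag and Smets [2]. They prove decidability of a logic that compares the knowledge of groups, over models in which all relations are equivalence relations.

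The closest negative results come from description logic. There, tr, dense and sup are instances of *role-value maps*, which are undecidable in general [20]. That result permits compositions of different relations, as does the undecidability result of [16] for global role inclusions. None of our seven properties composes two different relations, and only sup mentions two agents. Suitably designed global Horn conditions on two relations also give undecidable logics [18], and no algorithm separates the decidable universal frame conditions from the undecidable ones [19]. These results do not settle the status of the seven properties.

We use the following facts.

- **(F1)** Satisfiability is decidable for two-variable first-order logic with counting [13], and for the guarded negation fragment [3].
- **(F2)** For each $k$, it is decidable whether a monadic second-order (MSO) sentence has a countable model of treewidth at most $k$ [9].
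- **(F3)** Take finitely many classes of polymodal frames in disjoint signatures, each closed under isomorphism and disjoint unions and each with a decidable logic. Then the class of frames whose reducts lie in these classes has a decidable logic [17; 12, Chapter 4].
- **(F4)** Finite sequences over a well-quasi-order are well-quasi-ordered by embedding [14]. We also use the standard fact that every well-quasi-order is a finite union of directed subsets.

Two cases follow at once.

**Proposition 1.** *Satisfiability is decidable for $\{\mathrm{sup},\mathrm{sym},\mathrm{ref},\mathrm{func}\}$ and for $\{\mathrm{sup},\mathrm{sym},\mathrm{ref},\mathrm{dense}\}$.*

*Proof.* In the first case, the standard translation lies in two-variable logic with counting. In the second it lies in the guarded negation fragment, with $\mathrm{dense}_a$ written as $\neg\exists y(R_axy\wedge\neg\exists z(R_axz\wedge R_azy))$. Apply (F1). ∎

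## 4 Case study: transitivity

At a world where $\mathrm{tr}_a$ and $b\sqsubseteq a$ hold, $\square_a\psi$ implies $\square_b\square_a\psi$. If $b$ is transitive there, the new box is passed on to the $b$-successors, where it can be extended again. So a formula can create arbitrarily long stacks of boxes.

These stacks are lossy, since a long stack comes together with its subsequences. We first use this to obtain decidability, and then show how much lossy stacks can still express.

### 4.1 Finite certificates

Let $P=\{\mathrm{sup},\mathrm{tr},\mathrm{ref},\mathrm{func}\}$ and fix a $P$-formula $\varphi$. Let $\Sigma$ consist of its subformulas and all constants for $P$.

For worlds $w,u$ of any model, let $\ell(w)$ be the set of members of $\Sigma$ true at $w$, and let $\lambda(w,u)=\{a\mid wR_au\}$. Call $u$ a *proper successor* of $w$ if $u\ne w$ and $\lambda(w,u)\neq\emptyset$. The *type* of $w$ consists of $\ell(w)$ and the set of pairs $(\lambda(w,u),\ell(u))$ for its proper successors $u$. There are finitely many types, and each is first-order definable.

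For $\gamma\in\mathcal A^*$, define
$$[\varepsilon]\psi=\psi,\qquad [a\gamma]\psi=[\gamma]\psi\wedge\square_a[\gamma]\psi .$$
If $\gamma'$ is a subsequence of $\gamma$, then $[\gamma]\psi$ implies $[\gamma']\psi$. An *obligation* is a formula $\square_a[\gamma]\psi$ with $\psi\in\Sigma$. Let $O(w)$ be the set of obligations true at $w$.

The next lemma obtains finiteness from Higman's lemma, in the spirit of [6].

**Lemma 2.** *There are a model $M$ and a finite set $V$ of its worlds such that, for every world $w$ of any model, some $\hat w\in V$ has the same type as $w$ and satisfies $O(w)\subseteq O(\hat w)$.*

*Proof.* Put $\square_a[\gamma']\psi\le\square_a[\gamma]\psi$ if $\gamma'$ is a subsequence of $\gamma$. For finite sets of obligations, put $F\le G$ if each member of $F$ is below a member of $G$. By (F4), both are well-quasi-orders.

Fix a realized type $t$. Let $U$ consist of the finite sets of obligations that hold together at some world of type $t$. Write $U=I_1\cup\dots\cup I_m$ with each $I_j$ directed. By directedness and compactness, all of $\bigcup I_j$ holds at some world $v_j$ of type $t$.

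If $w$ has type $t$, then $O(w)\subseteq\bigcup I_j$ for some $j$. Otherwise, choosing $o_j\in O(w)\setminus\bigcup I_j$ for each $j$ would give a set $\{o_1,\dots,o_m\}\in U$ that lies in no $I_j$. Take the disjoint union of the models of the $v_j$, over all types. ∎

A *diagram* is a finite directed multigraph. Each vertex $v$ has a label $\ell(v)\subseteq\Sigma$ that respects the Boolean connectives, and each arrow carries a nonempty set of agents.

Its *unfolding* is the forest of its finite paths. A path has the label of its last vertex, and is marked with the constants in that label. The *base edges* are $xB_ax$ if $\mathrm{ref}_a\in\ell(x)$, and $xB_ay$ if $y$ extends $x$ by an arrow carrying $a$. Let $R$ be the closure of $B$ under (tr) and (sup). An induction on this closure gives the following.

> $(*)$ If $xR_az$, then $z$ is $x$ or a descendant of $x$. The edge can be derived using only nodes on the branch from $x$ to $z$, and $xR_ay$ holds for every $y$ strictly between them.

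**Definition 2.** A *certificate* is a diagram with $\varphi$ in some label, together with relations $S_a$ on its vertices, such that:

1. $S$ contains the images of the base edges and is closed under (tr) and (sup). Moreover, $vS_av'$ and $\square_a\psi\in\ell(v)$ imply $\psi\in\ell(v')$.
2. If $\square_a\psi\in\Sigma\setminus\ell(x)$, then $\psi\notin\ell(y)$ for some $y\in B_a(x)$.
3. In the restriction of $R$ to a path $x$, its children and its grandchildren, the constants for $P$ true at $x$ are exactly its marks.

The last two conditions depend only on the last vertex of $x$. By $(*)$, we can decide whether a finite object is a certificate.

**Lemma 3.** *The formula $\varphi$ is satisfiable if and only if it has a certificate.*

*Proof.* Take a certificate and consider its unfolding. The marks ref, tr and sup are true by construction. If $R_a(x)$ contains a node beyond the children of $x$, then by $(*)$ it contains both a child and a grandchild. So the marks func are true by condition 3. The four properties are universal, so their failures in the restrictions of condition 3 persist in the whole unfolding.

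Interpret the atoms according to the labels. Conditions 1 and 2 show, by induction, that each path satisfies exactly those members of $\Sigma$ that are in its label. So $\varphi$ is satisfiable.

Conversely, suppose that $\varphi$ is satisfiable. Use the set $V$ of Lemma 2 as the set of vertices. For each $v\in V$, select finitely many proper successors, including

- one for each pair in the type of $v$, and
- for each constant for $P$ that fails at $v$, those occurring in one fixed counterexample.

For each selected $w$, draw an arrow from $v$ to $\hat w$ carrying $\lambda(v,w)$. Put $vS_av'$ if $v'\models[\gamma]\psi$ for every $\square_a[\gamma]\psi\in O(v)$.

Each $[\gamma]\psi$ is a conjunction of $\psi$ and obligations, so its truth passes from $w$ to $\hat w$. Hence $S$ contains the images of the base edges. Closure under (sup) is immediate. Suppose that $v\models\mathrm{tr}_a$ and $vS_av'S_av''$. If $\square_a[\gamma]\psi\in O(v)$, then $\square_a[a\gamma]\psi\in O(v)$. So $\square_a[\gamma]\psi\in O(v')$, and $v''\models[\gamma]\psi$. This proves closure under (tr). The rest of condition 1 is the case $\gamma=\varepsilon$, and condition 2 holds by our selection.

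For condition 3, let $x$ end in $v$. Define a map $h$ into $M$ by sending $x$ to $v$, and the child for a selected $w$ to $w$. Send each child of that child to any proper successor of $w$ with the corresponding set of agents and label. This is possible because $w$ and $\hat w$ have the same type. Any such $h$ preserves labels and base edges. By $(*)$, it preserves $R$-edges.

It follows that failures of ref, sup and func at $v$ are reproduced at $x$. For a failure of $\mathrm{tr}_a$, take the chosen counterexample $vR_awR_au$ with $u\notin R_a(v)$. Then $w\ne v$ and $u\ne w$. Some grandchild corresponds to the pair $(\lambda(w,u),\ell(u))$, and we may let $h$ send it to $u$. So this failure is reproduced too.

Finally, suppose that $\mathrm{func}_a$ holds at $v$. The map $h$ is injective on $x$ and its children, and separates each grandchild from its parent. By $(*)$, $\mathrm{func}_a$ holds at $x$. The other marks are true by construction. ∎

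The satisfiable and the unsatisfiable formulas are thus both recursively enumerable.

**Proposition 2.** *Satisfiability is decidable for $\{\mathrm{sup},\mathrm{tr},\mathrm{ref},\mathrm{func}\}$.*

### 4.2 Comparing words

A *track* is a sequence of worlds $\dots,s_j,m_j,s_{j+1},m_{j+1},\dots$, possibly bounded on one side. The pair $(s_j,m_j)$ is its *cell* $j$. Each of these worlds carries a letter from a finite alphabet, represented by an atom. The letter determines whether the world is an $s$-world or an $m$-world. It also determines a *step agent* $n$ such that the next world, if there is one, is an $n$-successor.

A *test* divides the cells into *push* and *pop* cells, designates some pop cells as *stop* cells, and gives each cell a datum from a finite set $D$. All this must be determined by the letter of either world of the cell. Let $\mathit{stop}$ be the disjunction of the letters for $m$-worlds of stop cells.

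A test uses fresh agents $b$ and $a_d$, for $d\in D$. Its formula $\mu$ imposes the following requirements on a world whose letter has step agent $n$ and datum $d$.

| | $s$-world | $m$-world |
|---|---|---|
| push | $\mathrm{tr}_b$, $\;n\sqsubseteq b$, $\;\square_b\neg\mathit{stop}$, $\;b\sqsubseteq a_e$ for all $e$ | $\mathrm{tr}_{a_d}$, $\;n\sqsubseteq a_d$, $\;a_d\sqsubseteq b$ |
| pop | $n\sqsubseteq a_e$ for all $e$ | $n\sqsubseteq b$, $\;n\sqsubseteq a_e$ for all $e\neq d$ |

Informally, each push cell lets us see across one more pop cell, or across two if the data disagree.

Call a track *clean* if its worlds are distinct, no other world carries one of its letters, and the step agent of each of its worlds leads to no world of the track other than that world and the next.

**Lemma 4.**

1. *Suppose that $\mu$ holds along a track. Suppose that cells $-t,\dots,-1$ are push cells, cells $0,\dots,L$ are pop cells, and $L$ is a stop cell. Then $L\ge t$. If $L=t$, then cells $-i$ and $i-1$ have the same datum for $1\le i\le t$.*
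2. *Suppose that a track is clean and that every maximal run of push cells is finite. Suppose that each such run, when numbered $-t,\dots,-1$, is followed by pop cells $0,\dots,t$, of which only the last may be a stop cell, and that cells $-i$ and $i-1$ have the same datum for $1\le i\le t$. Then the fresh agents can be interpreted so that $\mu$ holds everywhere.*

*Proof.* (1) We construct $0=q_0<q_1<\dots<q_t\le L$ with $s_{q_i}\in R_b(s_{-i})$ for $i\geq1$. Given $q=q_{i-1}$, let $d$ be the datum of cell $-i$, and put
$$X=R_{a_d}(m_{-i}),\qquad Y=R_b(s_{-i}).$$
The set $X$ is closed under $a_d$-successors, and $Y$ is closed under $b$-successors. Furthermore, $X\subseteq Y$ and $m_L\notin Y$.

We have $s_{-i+1}\in X$. If $i>1$, this gives $R_b(s_{-i+1})\subseteq X$. So in either case $s_q\in X$. Hence $m_q\in X$, and therefore $q<L$.

If cell $q$ has datum $d$, take $q_i=q+1$, noting that $s_{q+1}\in Y$. Otherwise $s_{q+1}$ and $m_{q+1}$ belong to $X$. Then $q+1<L$ and $s_{q+2}\in Y$, so we take $q_i=q+2$. This proves $L\geq t$. If $L=t$, the second case never occurs.

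(2) Worlds outside the track get no successors for the fresh agents. At a pop world $x$, let $R_c(x)=R_n(x)$ if the table requires $n\sqsubseteq c$, and let $R_c(x)=\emptyset$ otherwise.

At a push world, all fresh agents get the same successors. These are the worlds outside the track, together with the interval $[s_{-i},s_i]$ in the case of $s_{-i}$, or the interval $[m_{-i},m_{i-1}]$ in the case of $m_{-i}$.

The inclusions and $\square_b\neg\mathit{stop}$ hold. The intervals are nested, and pop worlds advance at most one position. So transitivity only has to be checked at the right endpoint of each interval. There, $s_i$ has no $b$-successor, and $m_{i-1}$ has no $a_d$-successor, where $d$ is the common datum of cells $-i$ and $i-1$. ∎

We need two further conventions. First, tr and sup allow us to impose a formula $\chi$ globally. Take a fresh agent $o$ and put $\chi'=\chi\wedge\bigwedge_a(a\sqsubseteq o)$. Then $\mathrm{tr}_o\wedge\chi'\wedge\square_o\chi'$ forces $\chi$ at all reachable worlds. Conversely, it holds if $\chi$ holds everywhere and $R_o$ is universal.

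Second, a *description* consists of a finite alphabet, an initial letter $\sigma_0$, and a relation $H$ that lists the permitted pairs of consecutive letters. Its *solutions* are the infinite words that obey it. Letters record the parity of their position, and we group them in pairs to form cells. By putting states into the letters, we can have a nondeterministic finite automaton check the word as it is read.

### 4.3 A non-elementary lower bound

A test compares two words exactly once we know that their lengths agree. This allows us to use nested counters, a method due to Stockmeyer [21] that was applied to faulty channels in [7].

*Proof of Theorem 2.* Fix a deterministic machine for a $k$-ExpSpace-complete language. Given an input, choose a polynomially bounded $N_0\ge2$ such that the $k$-fold exponential of $N_0$ exceeds the space needed.

Our description has layers $0,\dots,k$. Each layer divides the cells into consecutive blocks, whose numbers are recorded modulo 6, and gives each cell an *in-datum* and an *out-datum*. Even blocks are read from left to right, and odd blocks from right to left. We require the following.

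- Blocks in layer 0 have length $N_0$.
- In a layer $h<k$, the data are bits. The in-data of the first block represent zero. In each block, the out-data represent the in-data plus one, with overflow discarded.
- A block of layer $h+1$ begins exactly where a block of layer $h$ with in-value zero begins.
- In layer $k$, the in-data of the first block form the initial configuration. In each block, the out-data form the configuration that follows the in-data. Accepting configurations repeat, and rejecting ones are forbidden.

For finite blocks, an automaton can check these conditions, guessing the carries and the zero tests where necessary. The description has polynomial size.

For each layer and each $r\in\mathbb Z_3$ we use one test. The blocks numbered $r$ modulo 3 are push blocks and use their out-data. The others are pop blocks and use their in-data. The stop cells are the first cells of the blocks numbered $r+2$ modulo 3.

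Take an atom $\mathsf f_\sigma$ for each letter and a single step agent $n$. Our formula asserts $\mathsf f_{\sigma_0}$. It globally imposes all tests, the mutual exclusion of the letters, and $\mathsf f_\sigma\to\lozenge_n\bigvee_{\sigma H\tau}\mathsf f_\tau$.

A model of this formula contains a track that carries a solution. Suppose that all blocks of layer $h$ have length $N_h$. By Lemma 4(1), the in-data of each block after the first are the reversed out-data of the previous block. If $h<k$, the counter therefore runs correctly, and all blocks of layer $h+1$ have length $N_{h+1}=N_h2^{N_h}$. By induction, layer $k$ contains the computation of the machine, which must accept.

Conversely, an accepting computation gives such a word. Place it on $\mathbb N$ with the successor relation, and apply Lemma 4(2) to each test. The number of agents depends only on $k$ and the machine. ∎

### 4.4 Reading a word in both directions

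A test forces a later block to be at least as long as an earlier one. If we can also run tests backwards, we obtain exact lengths without any counters. Symmetry, Euclidicity and density each make this possible. Below, subscripts of agents are taken modulo 2.

**Lemma 5.** *Let $X\in\{\mathrm{sym},\mathrm{Euc},\mathrm{dense}\}$. From a description we can compute $\{\mathrm{sup},X\}$-formulas $\iota$ and $\chi$, using at most four agents, with the following properties.*

1. *Suppose that $\chi$ holds at all worlds reachable from a world satisfying $\iota$. Then there are a solution $\sigma_0\sigma_1\cdots$ and worlds $x_i\models\mathsf f_{\sigma_i}$ and $y_i\models\mathsf g_{\sigma_i}$ such that $x_iR_{n_i}x_{i+1}$ and $y_{i+1}R_{n_i}y_i$.*
2. *Every solution arises in this way in a model where $\chi$ holds everywhere and the tracks $x_0,x_1,\dots$ and $\dots,y_1,y_0$ are clean.*

*Proof.* In each case, $\chi$ makes the atoms $\mathsf f_\sigma$ mutually exclusive, and likewise the atoms $\mathsf g_\sigma$. In the formulas below, $i$ is the parity of $\sigma$.

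*Symmetry.* Take $\iota=\mathsf f_{\sigma_0}$. Let $\chi$ include $\mathsf f_\sigma\leftrightarrow\mathsf g_\sigma$ and
$$\mathsf f_\sigma\to\mathrm{sym}_{n_i}\wedge\lozenge_{n_i}\bigvee_{\sigma H\tau}\mathsf f_\tau .$$
Then (1) holds with $y_i=x_i$. For (2), use $\mathbb N$, with $n_i$ joining $i$ and $i+1$ in both directions.

*Euclidicity.* Take $\iota=\mathrm{Euc}_{r_1}\wedge\lozenge_{r_1}\mathsf f_{\sigma_0}$. Let $\chi$ include $\mathsf f_\sigma\leftrightarrow\mathsf g_\sigma$ and
$$\mathsf f_\sigma\to\mathrm{Euc}_{r_i}\wedge\mathrm{Euc}_{n_i}\wedge(r_0\sqsubseteq n_i)\wedge(r_1\sqsubseteq n_i)\wedge\lozenge_{r_i}\bigvee_{\sigma H\tau}\mathsf f_\tau .$$
The diamonds give worlds $x_i$, each with an $r_{i-1}$-loop. Hence $x_i,x_{i+1}\in R_{n_i}(x_i)$, and so $x_{i+1}R_{n_i}x_i$. Again take $y_i=x_i$.

For (2), use $\{-1\}\cup\mathbb N$. For $i\ge-1$, give $r_i$ the edges $(i,i+1)$ and $(i+1,i+1)$. For $i\geq0$, give $n_i$ all edges within $\{i,i+1\}$.

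*Density.* Take $\iota=\mathsf f_{\sigma_0}\wedge\lozenge_{n_0}\mathsf g_{\sigma_0}$. Let $\chi$ say that $\mathsf f_\sigma$ implies $\mathrm{dense}_{n_i}$, $\,n_{i-1}\sqsubseteq n_i$, and
$$\square_{n_i}\Big(\lozenge_{n_i}\mathsf g_\sigma\to\bigvee_{\sigma H\tau}\mathsf g_\tau\Big)\ \wedge\ \bigwedge_{\sigma H\tau}\square_{n_i}(\lozenge_{n_i}\mathsf g_\tau\to\mathsf f_\tau).$$
Suppose that we have $x_iR_{n_i}y_i$. Density gives a world $y_{i+1}$ between $x_i$ and $y_i$, and then a world $x_{i+1}$ between $x_i$ and $y_{i+1}$. The displayed formula gives them the same permitted letter. The inclusion at $x_{i+1}$ gives $x_{i+1}R_{n_{i+1}}y_{i+1}$, so we can continue.

For (2), take all $x_i$ and $y_i$ distinct. For each $i$, give $n_i$ the cycle $y_i\to x_{i+1}\to y_{i+1}\to y_i$, and edges from $x_i$ to its three members. ∎

**Proposition 3.** *For $X\in\{\mathrm{sym},\mathrm{Euc},\mathrm{dense}\}$, there is a finite $\mathcal A$ such that $\mathrm{Sat}(\{\mathrm{sup},\mathrm{tr},X\},\mathcal A)$ is undecidable.*

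*Proof.* Fix a deterministic machine with a two-way infinite tape and an undecidable halting problem. Let $D$ be its set of cell contents, which include the state at the position of the head. Let $\delta:D^3\to D$ be its update function.

Given an input, we use a description that divides the cells into blocks $C_0,C_1,\dots$ of length at least four. The description itself allows an infinite last block. Letters record the parity of the block, whether it is $C_0$, and whether the cell is first, last, second last or third last in it. We require the following.

- The block $C_0$ has a prescribed length, and its out-data form the initial configuration.
- In later blocks, the last two in-data are blank. The out-datum at position $j$ is obtained by applying $\delta$ to the in-data at positions $j-2,j-1,j$. Positions before the start of the block count as blank, and the arguments are reversed in odd blocks.
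- No halting state occurs.

Call a solution *correct* if all blocks are finite, $|C_{j+1}|=|C_j|+2$, and the first $|C_j|$ in-data of $C_{j+1}$ are the reversed out-data of $C_j$. A correct solution lists the successive configurations in alternating directions, on a window that grows by one cell at each end. So one exists if and only if the machine does not halt.

For each parity we use two tests.

- On the forward track, blocks of that parity are push blocks and use their out-data. The others are pop blocks and use their in-data. The second last cell of each pop block is a stop cell.
- On the backward track, all cells have the same datum. The push cells are those in blocks $C_j$ of that parity with $j\ge1$, except for the last three cells of each block. The stop cells are the first cells of the blocks of the other parity.

Here "first" and "last" always refer to the order of the word. On the backward track, the two worlds of a cell exchange the roles $s$ and $m$.

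Our formula asserts $\iota$ and globally imposes $\chi$ and the four tests. Take a model, and the solution given by Lemma 5(1). Suppose that $C_j$ is finite. By Lemma 4(1) on the backward track, $C_{j+1}$ has at most $|C_j|-1$ push cells. So it is finite, and $|C_{j+1}|\le|C_j|+2$. On the forward track we now get $|C_{j+1}|\ge|C_j|+2$. Since equality holds, we also get agreement of the data. By induction, the solution is correct.

Conversely, a correct solution meets the conditions of Lemma 4(2) for all four tests, in the model of Lemma 5(2). The agents do not depend on the input. ∎

## 5 Decidability for the other combinations

### 5.1 Symmetry and superset

The property sup selects edges according to their source. Symmetry allows us to select them according to their target as well. We use this to complete triangles in a grid.

**Proposition 4.** *For $P=\{\mathrm{sup},\mathrm{sym},\mathrm{Euc}\}$ and for $P=\{\mathrm{sup},\mathrm{sym},\mathrm{dense},\mathrm{func}\}$, there is a finite $\mathcal A$ such that $\mathrm{Sat}(P,\mathcal A)$ is undecidable.*

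*Proof.* It is undecidable whether a finite set of tiles can tile $\mathbb Z^2$ or, equivalently, $\mathbb N^2$ [4]. Put $e_1=(1,0)$ and $e_2=(0,1)$. A *colour* is an element of $\mathbb Z_3^2$, and a *triangle* is a set of colours $\{c,\,c+e_i,\,c+e_1+e_2\}$.

We use an agent $g$, an agent $t_\tau$ for each triangle $\tau$, and an agent $r^c$ for each of these agents $r$ and each colour $c$. Let $\chi_0$ say the following.

- The world has exactly one colour, say $d$, and exactly one tile. Its $g$-successors of colour $d+e_i$ have tiles that fit in direction $e_i$.
- All the agents just introduced are symmetric here.
- For $r=g$ and each $r=t_\tau$, the agents $r$ and $r^d$ have the same successors.
- If $c\ne d$ and $c,d\in\tau$, then $g^c$ and $t_\tau^c$ have the same successors.

Suppose that $x$ and $y$ satisfy $\chi_0$ and have distinct colours $c,d\in\tau$. For $r\in\{g,t_\tau\}$, we have $xR_ry$ if and only if $yR_{r^c}x$. Therefore
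$$xR_gy\iff xR_{t_\tau}y. \tag{1}$$

Call a nonempty set $G$ of worlds satisfying $\chi_0$ *good* if

- (G1) each member of colour $c$ has $g$-successors in $G$ of colours $c+e_1$ and $c+e_2$, and
- (G2) if $x,y,z\in G$ have the three colours of a triangle and $x,z\in R_g(y)$, then $xR_gz$.

A good set yields a tiling of $\mathbb N^2$. Use (G1) to choose a first row, and then repeatedly choose a neighbour above each world. If $y$ is the right neighbour of $x$, and $x',y'$ are chosen above them, then (G2) gives first $xR_gy'$ and then $x'R_gy'$.

Conversely, a tiling gives a *standard model* of $\chi_0$ on $\mathbb Z^2$, coloured modulo 3. The agent $g$ joins points that differ by $\pm e_1$, $\pm e_2$ or $\pm(e_1+e_2)$. The agent $t_\tau$ has the $g$-edges with both colours in $\tau$, and these form disjoint triangles. The agent $r^c$ has the $r$-edges with an endpoint of colour $c$.

It remains to force a good set. In both cases we use a root $w$ that sees the whole set, as in the spy point method of [5].

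*With Euclidicity.* Let $\chi$ assert $\chi_0$, $\mathrm{Euc}_o$, $g\sqsubseteq o$ and all $\mathrm{Euc}_{t_\tau}$, and let it say that a world of colour $c$ has $g$-successors of colours $c+e_1$ and $c+e_2$. Suppose that
$$w\models\mathrm{sym}_o\wedge\lozenge_o\top\wedge\square_o\chi,$$
and put $G=R_o(w)$. If $x\in G$ and $xR_gy$, then $w,y\in R_o(x)$, so $y\in G$. This gives (G1), and (G2) follows from (1) and $\mathrm{Euc}_{t_\tau}$.

For the converse, take the standard model and make $o$ universal. Add $t_\tau$-loops at the points with colours in $\tau$ before defining the agents $t_\tau^c$.

*With density and functionality.* Let $\chi$ assert $\chi_0$ and the following, at a world of colour $c$.

- For each $\tau\ni c$, the agent $t_\tau$ is dense, and $t_\tau^d$ is functional for $d\in\tau\setminus\{c\}$. All $t_\tau$-successors satisfy $\chi_0$ and have colours in $\tau\setminus\{c\}$.
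- For $i=1,2$, we have $h_i\sqsubseteq g$, and all $h_i$-successors have colour $c-e_i$.

Suppose that
$$w\models(h_1\sqsubseteq h_2)\wedge(h_2\sqsubseteq h_1)\wedge\mathrm{dense}_{h_1}\wedge\mathrm{dense}_{h_2}\wedge\lozenge_{h_1}\top\wedge\square_{h_1}\chi,$$
and put $G=R_{h_1}(w)$. Every member of $G$ has an $h_i$-predecessor in $G$. With the symmetry of $g$, this gives (G1).

For (G2), write $t=t_\tau$ and let $d$ be the colour of $z$. By (1), we have $x,z\in R_t(y)$. Density gives a $v$ with $yR_tvR_tx$. This $v$ satisfies $\chi_0$, so it is a $t$-successor of both $x$ and $y$, and must have colour $d$. Hence $v,z\in R_{t^d}(y)$, and $v=z$. Now (1) gives $xR_gz$.

For the converse, put $R_{h_i}(x)=\{x-e_i\}$ in the standard model, and add a new root that sees all of $\mathbb Z^2$ by both $h_1$ and $h_2$. ∎

### 5.2 Euclidicity and superset

Unlike transitivity, Euclidicity does not combine with sup to create unbounded stacks. The next lemma makes this precise.

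**Lemma 6.** *Given $\mathcal A$, we can compute MSO formulas that define, in every marked structure, the closure of its relations under (Euc) and (sup).*

*Proof.* Let $B$ be the given relations and $R$ their closure. Let $E_a$ be the set of nodes marked $\mathrm{Euc}_a$, and let $\le_w$ be the preorder on agents generated by the marks $b\sqsubseteq a$ at $w$. Closure under (sup) alone is first-order definable, so we may assume that $B$ is closed under it. An *$a$-clique* is a set $Y$ with $Y\times Y\subseteq R_a$.

Derive pairs $(Y,a)$ by the following rules.

1. Derive $(B_a(w),a)$ if $w\in E_a$.
2. From $(Y,b)$, derive $(Y,a)$ if $b\le_wa$ for some $w\in Y\cap E_a$.
3. From $(Y,a)$, derive $(Y\cup B_a(w),a)$ if $w\in Y\cap E_a$.
4. From $(Y,a)$ and $(Z,a)$, derive $(Y\cup Z,a)$ if there is a $w\in Y\cap Z\cap E_a$.

If $(Y,a)$ is derivable, then $Y$ is an $a$-clique. Add $Y\times Y$ to $B_a$ for all these pairs, and close under (sup). The result is $R$, because it is closed under (Euc). Indeed, by rule 2, every $a$-successor of a node $w\in E_a$ lies in $B_a(w)$ or in some $Y\ni w$ with $(Y,a)$ derivable. So rule 1, 3 or 4 puts any two of them in a common set.

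Let $\le_Y$ be the preorder generated by the pairs $(b,a)$ such that $b\le_wa$ for some $w\in Y\cap E_a$. If $Y$ is a $b$-clique and $b\le_Ya$, then $Y$ is an $a$-clique. Define
$$\operatorname{rank}(Y,a)=|{\le_Y}|+|\{b\mid b\le_Ya\}| .$$
Ranks are positive and at most $|\mathcal A|^2+|\mathcal A|$. The rank of a conclusion is at least that of each premise. If it equals the rank of a premise, then the two pairs have the same preorder and their agents are equivalent in it.

By induction on $r$, we give MSO-definable relations $B\subseteq S^r\subseteq R$ such that $Y\times Y\subseteq S^r_a$ for all derivable $(Y,a)$ of rank at most $r$. Since ranks are bounded, this proves the lemma. Put $S^0=B$.

Given $S^{r-1}$, obtain $S$ by $|\mathcal A|$ rounds, each consisting of closure under (sup) followed by one simultaneous application of (Euc). Suppose that $(Y,a)$ is derived by a rule whose premises, if any, have rank below $r$. The first round puts $Y\times Y$ into $S_a$. The remaining rounds put it into every $S_b$ with $a\le_Yb$.

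Let $K$ be a nonempty set of agents, and put $E_K=\bigcup_{a\in K}E_a$.

- A *$K$-clique* is a set $Y$ that is an $a$-clique for all $a\in K$, and for which all members of $K$ are $\le_Y$-equivalent.
- A *$K$-seed* is defined in the same way, with $S$ in place of $R$.
- A *$K$-patch* is the least superset $X$ of some $K$-seed such that $S_a(w)\subseteq X$ whenever $a\in K$ and $w\in X\cap E_a$.

If $Y$ is a $K$-clique, $a\in K$ and $w\in Y\cap E_a$, then every set between $Y$ and $R_a(w)$ is a $K$-clique. Unions of nonempty chains of $K$-cliques are also $K$-cliques. It follows that every $K$-patch is a $K$-clique. So is the union of two $K$-cliques that share a point of $E_K$.

Call two $K$-patches *adjacent* if they share a point of $E_K$. Write $x\approx_Ky$ if $x$ and $y$ lie in patches that are equal or connected by finitely many adjacencies. Patches and transitive closures are MSO-definable, and therefore so is $\approx_K$. Put
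$$S^r_a=S_a\cup\bigcup_{K\ni a}{\approx_K}.$$
By the previous paragraph, $S^r\subseteq R$.

Finally, let $(Y,a)$ be derivable of rank $r$, and let $K$ be the $\le_Y$-class of $a$. We show by induction on the derivation that $Y$ is covered by a connected family of $K$-patches. If no premise has rank $r$, then $Y$ is a $K$-seed. Otherwise, every premise of rank $r$ has the same class $K$, and so has such a cover.

Rule 2 adds no points. Rule 3, and rule 4 with one premise of lower rank, add only points of $S_a(w)$. These already belong to any patch that contains $w$. In rule 4 with two premises of rank $r$, the two covers are connected through $w$. ∎

**Proposition 5.** *Satisfiability is decidable for $\{\mathrm{sup},\mathrm{Euc},\mathrm{ref},\mathrm{dense},\mathrm{func}\}$.*

*Proof.* Let $M$ be a countable model of $\varphi$. We build a structure $(N,B)$ and a map $f:N\to M$, with marks as in Lemma 1. To *link* $x$ to $y$ is to add $xB_ay$ for all $a$ with $f(x)R_af(y)$. Each node is linked to itself when it is created.

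Start with one node over a world satisfying $\varphi$. Perform the following steps in a sequence of length at most $\omega$ that eventually attends to every requirement.

1. If $v$ is a successor of $f(x)$ and $x$ is linked to no node over $v$, link $x$ to a new node over $v$.
2. Suppose that $x$ is marked $\mathrm{dense}_a$ and that $xB_ay$ has no intermediate node. Choose $u$ with $f(x)R_auR_af(y)$. Create $z$ over $u$, link $z$ to $y$, and add $xB_bz$ for all $b$ with $R_a(f(x))\subseteq R_b(f(x))$.

The result has treewidth at most 2, and $f$ is a bounded morphism. The marks ref, sup and dense are true.

In step 2 we have $u\ne f(y)$, since otherwise $y$ would have an $a$-loop and be an intermediate node. So $x$ is not marked $\mathrm{func}_b$ for any $b$ used in that step. Also, no node is linked to two nodes over the same world. The marks func are therefore true as well.

Close $B$ under (Euc) and (sup). By induction on the closure, a node that gains an $a$-edge also has an $a$-loop in the closure. So density is preserved.

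We also show by induction that a node $x$ marked $\mathrm{func}_a$ gains no $a$-edge. Suppose that (sup) is applied at $x$, from $b$ to $a$. Then $x$ is marked $\mathrm{func}_b$, so the premise is in $B$, and so is the conclusion. Suppose that (Euc) is applied to successors $x,y$ of $w$. Then $R_a(f(w))\subseteq R_a(f(x))$, so $w$ is marked $\mathrm{func}_a$. Hence $x=y$, and this loop is already in $B$.

By Lemma 1, the closure is a model of $\varphi$. So $\varphi$ is satisfiable if and only if it is satisfied in the closure of a countable marked structure of treewidth at most 2. This is decidable by Lemma 6 and (F2). ∎

### 5.3 Combinations without superset

**Proposition 6.** *Satisfiability is decidable for the set of all properties other than sup.*

*Proof.* Each constant can be written as $\lozenge\top$ for a new relation, namely the identity on the worlds that have the property. By (F3), it then suffices to consider one agent. Let $M$, with relation $R$, be a countable model of $\varphi$. We construct a model of $\varphi$ by a fixed MSO interpretation in a structure of treewidth at most 5.

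*The base structure.* We build $(N,B)$ and $f:N\to M$ as in the previous proof, with different steps. To *join* $x$ and $y$ is to link each to the other. Each node is joined to itself.

1. If $v$ is a successor or predecessor of $f(x)$ and $x$ is joined to no node over $v$, join $x$ to a new node over $v$.
2. Suppose that $x$ is marked dense and that $xBy$ has no intermediate node. Choose $u$ with $f(x)RuRf(y)$.
   - If $R(f(y))\ne\{u\}$, join a new node over $u$ to both $x$ and $y$.
   - Otherwise, take a node $z$ over $u$ that is joined to $y$, using step 1 if necessary, and add the single edge $xBz$.

In step 2, neither $x$ nor $y$ has a loop, so $f(x),u,f(y)$ are distinct. In particular, $x$ is not marked func. In the second alternative it is not marked sym either. It follows that $B$ is closed under (sym), and that both steps preserve the following invariant: a node marked func has at most one successor, and is joined to it. The marks ref and dense are true, and $f$ is a bounded morphism.

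A single edge $xBz$ added in step 2 has the intermediate node $y$. So step 2 is only applied to joined pairs, and the graph of joined pairs has treewidth at most 2. Add to each bag of a tree decomposition the successors of its nodes marked func. This covers the single edges, and gives width at most 5.

*The closure.* Write $v\sim v'$ if $vR^+v'R^+v$ in $M$. Let $Q$ be the union of $B$ and the relations
$$\{(y,x)\mid xBy,\ f(x)\sim f(y)\},\qquad \{(x,y)\mid x,y\in B(w)\text{ for some }w\text{ marked Euc}\}.$$
We store the first of these in our structure, which does not affect its treewidth.

The map $f$ sends $Q$ into $R^+$. The endpoints of an edge in $Q\setminus B$ have $\sim$-related images, and every $Q$-edge whose endpoints have $\sim$-related images can be reversed. Hence
$$xQ^+y\ \text{ and }\ f(y)R^+f(x)\quad\Longrightarrow\quad yQ^+x. \tag{2}$$

Let $U=\{(x,y)\mid xQ^+y\text{ and }f(x)Rf(y)\}$. We claim that $U$ is closed under (Euc). Let $w$ be marked Euc and let $x,y\in U(w)$. Then $f(x)Rf(y)$, and we need $xQ^+y$.

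If $f(w)\sim f(w)$, then $f(x)$ sees a successor of $f(w)$ that leads back to $f(w)$. So $xQ^+wQ^+y$ by (2). Otherwise, the $Q$-paths from $w$ to $x$ and $y$ begin with edges $wBx'$ and $wBy'$. Since $f(x)Rf(x')$, (2) gives $xQ^*x'Qy'Q^*y$. This proves the claim.

Now add two kinds of edges to $B$:

- *forward edges* $(x,y)$, where $x$ is marked tr and $xQ^+y$, and
- *return edges* $(y,x)$, where $x$ is marked both tr and sym, and $xQ^+y$.

These lie in $U$, using (2) for the second kind. Let $R'$ be the closure of the result under (Euc). It is MSO-definable by Lemma 6. Since $B\subseteq R'\subseteq U$, the map $f$ remains a bounded morphism.

The marks ref and Euc are true for $R'$. So are the marks tr, since $R'\subseteq Q^+$ and $R'(x)=Q^+(x)$ at such nodes. The marks sym are true because $B$ is closed under (sym), the relevant forward and return edges come in pairs, and (Euc) adds edges in both directions.

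For density, let $x$ be marked dense and let $xR'y$. Edges of $B$ have intermediate nodes. If the edge was added by (Euc), then $x$ has a loop. If it is a return edge, then $y$ has a loop. So suppose that it is a forward edge.

If $f(y)\sim f(y)$, then $y$ is joined to a node $z$ over a predecessor of $f(y)$ on a cycle through $f(y)$. We have $zBy$ and $yQz$, so $z$ is an intermediate node. Otherwise, the last edge of a $Q$-path from $x$ to $y$ is in $B$. Either this is the whole path, and $xBy$, or the source of this edge is an intermediate node.

*The quotient.* Let $\equiv$ be the least equivalence relation that identifies any two $R'$-successors of a node marked func. It is MSO-definable, and equivalent nodes have the same image. We show that they also have the same classes of successors. It suffices to consider distinct $y,y'\in R'(x)$, where $R(f(x))=\{v\}$.

If $x$ is marked tr, then $R'(y)$ and $R'(y')$ are subsets of $R'(x)$, and so of one class. They are both empty or both nonempty, since $y$ and $y'$ lie over $v$.

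If $x$ is not marked tr, then $v\ne f(x)$. So $x$ has no loop, and gained no edge by (Euc). Since it has at most one $B$-successor, it has a return edge to some $z$. Now $y,y',z$ all lie over $v$, so all are marked tr and sym. From $zQ^+xQ^+y$ we get $zR'y$ and $yR'z$. Hence $R'(y)=R'(z)$, and likewise $R'(y')=R'(z)$.

The quotient map is therefore a bounded morphism, and $f$ factors through it. In the quotient, the marks func are true by construction, and the other marks remain true by Lemma 1(2). So it is a model of $\varphi$ by Lemma 1(3).

The statement that this interpreted quotient satisfies $\varphi$ is an MSO sentence computable from $\varphi$. Any structure that satisfies the sentence yields a model of $\varphi$, so (F2) applies. ∎

### 5.4 Summary

*Proof of Theorem 1.* Propositions 3 and 4 give undecidability for the five listed sets, each with a fixed finite set of agents. Let $n_0$ be the largest number of agents used. Adding agents or properties preserves undecidability.

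If $P$ includes none of the five sets, then it falls under one of the following cases.

| Case | $P$ is included in | Decidable by |
|---|---|---|
| no sup | $\{\mathrm{ref},\mathrm{tr},\mathrm{Euc},\mathrm{sym},\mathrm{dense},\mathrm{func}\}$ | Proposition 6 |
| sup and tr | $\{\mathrm{sup},\mathrm{tr},\mathrm{ref},\mathrm{func}\}$ | Proposition 2 |
| sup and sym | $\{\mathrm{sup},\mathrm{sym},\mathrm{ref},\mathrm{func}\}$ or $\{\mathrm{sup},\mathrm{sym},\mathrm{ref},\mathrm{dense}\}$ | Proposition 1 |
| sup, but neither tr nor sym | $\{\mathrm{sup},\mathrm{Euc},\mathrm{ref},\mathrm{dense},\mathrm{func}\}$ | Proposition 5 |

These cases contain $64+4+6+16=90$ combinations. ∎

Following [1], an *introduction axiom* has the form $\chi\to\vartheta$, where the constant $\vartheta$ does not occur in $\chi$.

**Corollary 1.** *If $P$ includes one of the five sets of Theorem 1 and $|\mathcal A|\ge n_0+2$, then it is undecidable whether an introduction axiom is valid. This holds even for axioms without atoms.*

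*Proof.* Let $\varphi$ have atoms $p_1,\dots,p_m$ and avoid two agents $c$ and $d$. Obtain $\varphi'$ by replacing each $p_i$ with $\lozenge_c^i\square_c\bot$. If $\varphi$ is unsatisfiable, then so is $\varphi'$, and $\varphi'\to(c\sqsubseteq d)$ is valid.

Suppose that $\varphi$ holds at a world $w$. We may assume that $R_c$ and $R_d$ are empty. Attach to each world a fresh $c$-path of length $m+1$, and one of length $i$ for each $p_i$ true there. Then $\varphi'$ holds at $w$, while $c\sqsubseteq d$ fails. ∎

## 6 Conclusion

We have determined which combinations of the seven local properties are decidable for all finite sets of agents. There are five minimal undecidable combinations. Each contains the comparison of two agents' knowledge, which was the original motivation for local properties [10].

This also limits what a systematic treatment of combinations, as sought in [1], can provide. By Corollary 1, it cannot include a general test for the soundness of introduction axioms. Undecidability does not by itself rule out a finite axiomatization.

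We have made no attempt to minimize $n_0$. With one agent, sup is trivial and all combinations are decidable, but we have not determined the boundary for two or three agents. The exact complexity of the decidable combinations also remains open. In particular, Theorem 2 leaves open whether $\{\mathrm{sup},\mathrm{tr}\}$ is elementary for each fixed number of agents.
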